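# Series parallel composition of greedy linear programs: exact conditions, approximation and associative costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker and Hoffman proved that parametric optimality of the greedy algorithm for packing programs survives series parallel composition, provided that the function combining the costs is nondecreasing, Monge and convex in each variable. We show that these three conditions are necessary, and that they also preserve parametric approximation factors without loss. For associative operations that are nondecreasing and Monge but need not be convex, we prove a composition theorem under a stronger hypothesis on the programs. In the exact case this hypothesis is the weakest possible. Finally, we address a problem of those authors by classifying the associative operations that satisfy all three conditions. The classification is complete on intervals that are unbounded above. On other intervals it covers the continuous operations that are not nilpotent.

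*Key words:* Greedy algorithm, series parallel graphs, Monge property, convexity, approximation, associativity equation.

## 1. Introduction

A Monge cost array makes the transportation problem solvable by a greedy algorithm, as Hoffman [9] proved. This fact was later extended to several indices [4] and to sublattices [14]. Bein, Brucker and Tamir [5] solved minimum cost flow problems on series parallel networks greedily, and Hoffman [10] allowed path costs formed by operations other than addition.

Bein, Brucker and Hoffman [3] replaced the edges of the network by whole linear programs. Their theorem says that a parametric greedy property passes from the edges to the network if the cost operation is nondecreasing, Monge and separately convex. They showed by one example that convexity cannot simply be omitted, and they asked for a description of the operations that meet their conditions.

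We make their theorem an equivalence, extend it to programs that are only approximately greedy and to operations that are not convex, and classify the associative operations. The results are stated below and proved in Sections 2 and 3. Section 4 compares them with earlier work and gives applications. Section 5 discusses their limits.

All matrices are nonnegative and have no zero column, and all right-hand sides are nonnegative. Intervals of costs have more than one point. Step functions have finitely many steps, each closed on the left. We consider programs

$$P:\quad \max \sum_i c_ix_i\quad\text{s.t.}\quad \sum_i x_iA_i\le b,\quad x\ge0, \tag{1.1}$$

$$Q:\quad \max \sum_j d_jy_j\quad\text{s.t.}\quad \sum_j y_jB_j\le b',\quad y\ge0, \tag{1.2}$$

with real costs $c_1\ge c_2\ge\cdots$ and $d_1\ge d_2\ge\cdots$. The *volume* of $x\geq 0$ is $|x|=\sum_i x_i$. Its *profile* $q_x$ is the step function on $[0,|x|)$ that takes the values $c_1,c_2,\dots$ on consecutive intervals of lengths $x_1,x_2,\dots$.

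The *greedy solution* $\bar x$ maximizes $x_1$, then $x_2$, and so on. We write $V_P$ for its volume and $q_P$ for its profile. For $\rho\ge1$, we call $P$ *$\rho$-greedy* if

$$|x|\le V_P\quad\text{and}\quad \sum_i c_ix_i\le\int_0^{|x|}q_P(t)\,dt\qquad\text{whenever $\rho x$ is feasible.} \tag{1.3}$$

For $\rho=1$ this says that, at every attainable volume, the truncation of $\bar x$ to that volume is optimal. Such programs are called *strongly constrained parametrically greedy* (s.c.p.g.) in [3]. Every program is $\rho$-greedy for some $\rho$. If the costs are nonnegative, (1.3) implies that $\bar x$ earns at least $1/\rho$ times the optimum.

The *parallel composition* $P\parallel Q$ has the variables and constraints of both programs, and the sum of their objectives. Its columns are merged in order of nonincreasing cost, keeping the order within each program.

Let the costs of $P$ and $Q$ lie in intervals $K$ and $L$, and let $F:K\times L\to\mathbb R$. The *series composition* is

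$$P\circ Q:\quad \max\sum_{i,j}F(c_i,d_j)z_{ij}\quad\text{s.t.}\quad \sum_{i,j}z_{ij}\binom{A_i}{B_j}\le\binom{b}{b'},\quad z\ge0. \tag{1.4}$$

Its columns are ordered by nonincreasing cost, with ties broken lexicographically. We call $F$ *admissible* if it has the three properties required in [3]:

$$F\text{ is nondecreasing in each variable;} \tag{1.5}$$

$$F(u_1,v_1)+F(u_2,v_2)\ge F(u_1,v_2)+F(u_2,v_1)\quad\text{for }u_1\ge u_2,\ v_1\ge v_2; \tag{1.6}$$

$$F\text{ is convex in each variable.} \tag{1.7}$$

Property (1.6) is the *Monge property*.

**Theorem 1.1.** *The parallel composition of $\rho$-greedy programs is $\rho$-greedy. For an arbitrary function $F:K\times L\to\mathbb R$, the following are equivalent.*

1. *$F$ is admissible.*
2. *For every $\rho\ge1$, if $P$ and $Q$ are $\rho$-greedy, then so is $P\circ Q$.*
3. *If $P$ and $Q$ are s.c.p.g. and have at most three columns each, then there is some order of the columns of $P\circ Q$ in which successive maximization, followed by truncation, gives an optimal solution at every attainable volume.*

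So no choice of column order makes up for a failure of (1.5)–(1.7).

Now let $C$ be an interval and $F:C\times C\to C$ an associative operation, written $u\circ v$. Place a program with costs in $C$ on each edge of a two-terminal series parallel graph $G$. The *$G$-composition* is obtained by applying the two compositions along a decomposition of $G$. Each of its columns consists of a source–sink path and one column from each program on that path. Its cost is the $\circ$-product of the costs of these columns.

We call $P$ *$(F,\rho)$-greedy* if, whenever $\rho x$ is feasible, we have $|x|\le V_P$ and

$$\int_0^{|x|}w(t)\circ q_x(t)\circ w'(t)\,dt\le\int_0^{|x|}w(t)\circ q_P(t)\circ w'(t)\,dt \tag{1.8}$$

for all nonincreasing step functions $w,w'$ with values in $C$. We also require (1.8) with one or both of $w,w'$ left out. Leaving out both gives (1.3), so such a program is $\rho$-greedy.

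**Theorem 1.2.** *Let $F:C\times C\to C$ be associative, nondecreasing and Monge.*

(a) *For every series parallel graph $G$, the $G$-composition of $(F,\rho)$-greedy programs is $(F,\rho)$-greedy.*

(b) *The $(F,1)$-greedy programs form the largest class of s.c.p.g. programs with costs in $C$ that contains the one-variable programs and is closed under both compositions.*

(c) *If $F$ satisfies (1.7), then every $\rho$-greedy program with costs in $C$ is $(F,\rho)$-greedy. If it does not, this fails already for $\rho=1$.*

Neither convexity nor continuity is assumed in (a) and (b), and the factor $\rho$ does not depend on $G$.

To describe the admissible associative operations, let $J$ be a nondegenerate interval with $J+J\subset J$. Then $J=\mathbb R$, or $J$ is a half-line contained in $[0,\infty)$ or in $(-\infty,0]$. A *generator* is a continuous nonconstant map $g:J\to C$ with two properties:

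- $g$ is strictly increasing, except that when $\sup J=0$ it may be constant on an initial segment of $J$;
- $g(J)\supset C\cap(a,\infty)$, where $a=\inf g\ge-\infty$.

Put $\sigma=\inf\{s:g(s)>a\}$ and $J^\circ=(\sigma,\sup J)$, and set $g(\sigma)=a$ even if $\sigma\notin J$. Define

$$F_g(u,v)=g\bigl(f(u)+f(v)\bigr),\qquad f(u)=\begin{cases}g^{-1}(u),&u>a,\\ \sigma,&u\le a.\end{cases} \tag{1.9}$$

We write $g'$ for the right derivative and $u_+$ for $\max(u,0)$. An associative operation is *nilpotent* if, for some $n$, all products of $n$ factors are equal.

**Theorem 1.3.** *A continuous function $F:C\times C\to C$ is associative, admissible and not nilpotent if and only if one of the following holds:*

- *$F(u,v)=\max(u,a)$ or $F(u,v)=\max(v,a)$, where $-\infty\le a<\sup C$;*
- *$F=F_g$ for a generator $g$ such that*

$$\begin{gathered}g\text{ is convex on }J+J,\qquad g'\text{ exists and is finite and positive on }J^\circ,\\ s\mapsto g'(s+t)/g'(s)\text{ is nondecreasing on }J^\circ\text{ for every }t\in J^\circ.\end{gathered} \tag{1.10}$$

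*When $0$ lies in the closure of $J$, condition (1.10) takes the following forms.*

(a) *If $\inf J=0$, it says that $g$ is convex and $\log g'$ is convex on $J^\circ$.*

(b) *If $\sup J=0$, it says that $g$ is convex and $\log g'$ is concave on $J^\circ$.*

(c) *If $J=\mathbb R$, it says that $F_g(u,v)$ is $u+v+k$, or $a+k(u-a)_+(v-a)_+$ with $k>0$.*

*If $C$ is unbounded above, then every admissible $F$ is continuous, the only nilpotent admissible operations are the constants, and $J$ can be taken unbounded above.*

For costs in $\mathbb R$ or $[0,\infty)$, Theorems 1.1 and 1.3 therefore give every associative operation for which the composition theorem of [3] is true.

## 2. Proof of the composition theorems

The induction needs to record how the rest of a network acts on the cost of one part. A *context* is a real function $\Phi(u,w_1,\dots,w_r)$, $r\ge0$, on a product of intervals, that is nondecreasing in $u$ and Monge in each pair of variables.

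We call $P$ *$\rho$-greedy in $\Phi$* if, whenever $\rho x$ is feasible, $|x|\le V_P$ and

$$\int_0^{|x|}\Phi(q_x,w)\,dt\le\int_0^{|x|}\Phi(q_P,w)\,dt \tag{2.1}$$

for every vector $w=(w_1,\dots,w_r)$ of nonincreasing step functions. The context $\Phi(u)=u$ gives (1.3).

The first two lemmas are forms of inequalities of Lorentz [13] (see also [4]) and of Fan and Lorentz [8] (see also [3, Lemma 2.1]). We include short proofs, since our functions need not be continuous. Let $h^\downarrow$ denote the nonincreasing rearrangement of a step function $h$.

**Lemma 2.1.** *If $\Psi$ is Monge in each pair of variables and $h_1,\dots,h_m$ are step functions on $[0,v)$, then*

$$\int_0^v\Psi(h_1,\dots,h_m)\,dt\le\int_0^v\Psi(h_1^\downarrow,\dots,h_m^\downarrow)\,dt.$$

**Proof.** Changing one coordinate at a time gives $\Psi(p\vee p')+\Psi(p\wedge p')\ge\Psi(p)+\Psi(p')$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

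Consider the measures on the finite grid of values whose marginals are the distributions of the $h_k$. Among those that maximize the integral of $\Psi$, choose one that maximizes the integral of $(p_1+\dots+p_m)^2$. Suppose its support contains incomparable points $p,p'$. Moving equal mass from them to $p\vee p'$ and $p\wedge p'$ preserves the marginals, does not lower the first integral, and raises the second. Hence the support is a chain, and the measure is the distribution of $(h_1^\downarrow,\dots,h_m^\downarrow)$. □

**Lemma 2.2.** *A $\rho$-greedy program is $\rho$-greedy in every context that is convex in $u$.*

**Proof.** Let $\rho x$ be feasible. Applying (1.3) to the truncations of $x$ gives

$$\int_0^\tau(q_P-q_x)\,dt\ge0\qquad(0\le\tau\le|x|). \tag{2.2}$$

Let $u_1<\dots<u_m$ be the distinct costs of $P$. We may assume $m\ge2$. For $k<m$, let $s_k(w)$ be the slope of the chord of $\Phi(\cdot,w)$ over $[u_k,u_{k+1}]$, and put $s_m=s_{m-1}$. These slopes are nonnegative, nondecreasing in $k$ by convexity, and nondecreasing in $w$ by the Monge property. Moreover,

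$$\Phi(u_l,w)-\Phi(u_k,w)\ge s_k(w)(u_l-u_k)\qquad\text{for all }k,l.$$

Set $s(t)=s_k(w(t))$ where $q_x(t)=u_k$. This step function is nonnegative and nonincreasing, so it is a nonnegative combination of indicators of intervals $[0,\tau)$. By (2.2),

$$\int\bigl(\Phi(q_P,w)-\Phi(q_x,w)\bigr)\,dt\ge\int s\,(q_P-q_x)\,dt\ge0.\qquad\square$$

Next we identify the greedy solutions of the compositions. The series case is Remark 2.2 of [3], whose verification is left to the reader there.

**Lemma 2.3.** *The profile $q_{P\parallel Q}$ is the nonincreasing rearrangement of $q_P$ followed by $q_Q$. If $F$ is nondecreasing, then $V_{P\circ Q}=\min(V_P,V_Q)$ and $q_{P\circ Q}=F(q_P,q_Q)$ on $[0,V_{P\circ Q})$.*

**Proof.** The first claim holds because $P$ and $Q$ share no constraint.

For the second, let $\bar x,\bar y$ be the greedy solutions, with partial sums $X_i,Y_j$. Let $\bar z_{ij}$ be the length of $[X_{i-1},X_i)\cap[Y_{j-1},Y_j)$. The row and column sums of $\bar z$ are truncations of $\bar x$ and $\bar y$. So $\bar z$ is feasible, and it has the asserted volume and profile.

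Suppose the algorithm has agreed with $\bar z$ before column $(i,j)$. The value $\bar z_{ij}$ is then feasible. Every other column $(i',j')$ with $i'\le i$ and $j'\le j$ has already been treated. If $X_i\le Y_j$, these columns together with $\bar z_{ij}$ have row sums $\bar x_1,\dots,\bar x_i$. A larger value of $z_{ij}$ would then contradict the maximality of $\bar x_i$. The case $Y_j\le X_i$ is symmetric. □

**Lemma 2.4.** *If $P$ and $Q$ are $\rho$-greedy in $\Phi$, then so is $P\parallel Q$.*

**Proof.** Let $\rho(x,y)$ be feasible, and let $q$ be the profile of $(x,y)$. Its volume is at most $V_P+V_Q$. Let $S\subset[0,|x|+|y|)$ be the union of the intervals that belong to columns of $P$. Closing the gaps in $S$ turns $q$ into $q_x$ and leaves $w$ nonincreasing. By (2.1), we may replace $q_x$ by $q_P$ on this set without lowering $\int\Phi(q,w)$. Do the same for $Q$ on the complement of $S$, and call the resulting function $h$.

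The function $h$ is assembled from initial parts of $q_P$ and $q_Q$, so Lemma 2.3 gives $h^\downarrow\le q_{P\parallel Q}$. By Lemma 2.1 and monotonicity in $u$,

$$\int\Phi(q,w)\le\int\Phi(h,w)\le\int\Phi(h^\downarrow,w)\le\int\Phi(q_{P\parallel Q},w).\qquad\square$$

In the series case we replace one marginal at a time, as in [3, Lemma 2.2].

**Lemma 2.5.** *Let $F$ be nondecreasing and let $\Phi$ be a context. Suppose that $\Psi(u,v,w)=\Phi(F(u,v),w)$ is Monge in each pair of variables. If $P$ is $\rho$-greedy in $\Psi$ with $u$ as first variable, and $Q$ is $\rho$-greedy in $\Psi$ with $v$ as first variable, then $P\circ Q$ is $\rho$-greedy in $\Phi$.*

**Proof.** Let $\rho z$ be feasible, and let $x,y$ be the row and column sums of $z$. Then $\rho x$ and $\rho y$ are feasible, so $|z|\le\min(V_P,V_Q)$. We have $q_z=F(h_1,h_2)$ for step functions with $h_1^\downarrow=q_x$ and $h_2^\downarrow=q_y$. Lemma 2.1 and the two hypotheses give, with all integrals over $[0,|z|)$,

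$$\int\Psi(h_1,h_2,w)\le\int\Psi(q_x,q_y,w)\le\int\Psi(q_P,q_y,w)\le\int\Psi(q_P,q_Q,w).$$

The first integral is $\int\Phi(q_z,w)$. By Lemma 2.3, the last is $\int\Phi(q_{P\circ Q},w)$. □

**Proof of Theorem 1.1.** The parallel statement is Lemma 2.4 with $\Phi(u)=u$. For the same $\Phi$ we have $\Psi=F$, so Lemmas 2.2 and 2.5 show that 1 implies 2. Clearly 2 implies 3.

Assume 3. A successful column order must, in particular, reach the largest attainable volume. We use three test programs in which a wrong first column prevents this. In the first two tests, $Q$ is the program $\max\{dy:0\le y\le2\}$ with $d\in L$. Then $P\circ Q$ has the same feasible set as $P$, with costs $F_i=F(u_i,d)$.

*Monotonicity.* Let $P$ have costs $u_1>u_2$ and the single constraint $x_1+2x_2\le2$. It is s.c.p.g. Starting with $x_2$ ends at volume $1<2$, so a successful order starts with $x_1$. At volume $1$, the solution $(1,0)$ must be at least as good as $(0,1)$. Hence $F_1\ge F_2$.

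*Convexity.* Let $u_1>u_2>u_3$, and write $u_2=\lambda u_1+\mu u_3$ with $\lambda+\mu=1$. Let $P$ have these costs and the constraints

$$x_1+\lambda x_2\le\lambda,\qquad x_3+\mu x_2\le\mu,\qquad x_3+2\mu x_2\le\tfrac32\mu.$$

Its greedy solution is $(\lambda,0,\mu)$. A feasible $x$ has $|x|\le1$, and its objective value is

$$u_3|x|+(u_1-u_3)(x_1+\lambda x_2)\le u_3|x|+(u_1-u_3)\min(|x|,\lambda).$$

The right side is the greedy value at volume $|x|$, so $P$ is s.c.p.g.

An order starting with $x_2$ ends at $(\lambda/4,3/4,0)$, which has volume less than $1$. Every other order ends at $(\lambda,0,\mu)$. Comparing this with the feasible point $(\lambda/2,1/2,\mu/2)$ gives $\lambda F_1+\mu F_3\ge F_2$.

Exchanging the roles of $P$ and $Q$ gives monotonicity and convexity in the second variable.

*The Monge property.* Let $P$ and $Q$ have costs $u_1>u_2$ and $v_1>v_2$, and give both the constraints

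$$x_1\le3,\qquad x_1+3x_2\le6.$$

The greedy solution $(3,1)$ maximizes $x_1$ and is the only feasible point of the largest volume, $4$. So both programs are s.c.p.g., and every solution of $P\circ Q$ of volume $4$ has row and column sums $(3,1)$.

An order starting with $z_{12}$, $z_{21}$ or $z_{22}$ sets that variable to $2$, and therefore cannot reach volume $4$. A successful order thus starts with $z_{11}=3$ and ends with $z_{22}=1$ and $z_{12}=z_{21}=0$. Comparison with $z_{11}=2$, $z_{12}=z_{21}=1$, $z_{22}=0$ gives (1.6). □

**Proof of Theorem 1.2.** (a) Every product $u_1\circ\dots\circ u_k$ is nondecreasing. It is also Monge in each pair $u_i,u_j$ with $i<j$, because it equals

$$F(u_1\circ\dots\circ u_i,\ u_{i+1}\circ\dots\circ u_k).$$

Hence $u$, $w\circ u$, $u\circ w'$ and $w\circ u\circ w'$ are contexts, and $(F,\rho)$-greedy means $\rho$-greedy in all four. Lemma 2.4 shows that this property is preserved by parallel composition.

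For series composition take $\Phi=w\circ u\circ w'$. Then

$$\Psi=w\circ u\circ(v\circ w')=(w\circ u)\circ v\circ w'$$

is Monge in each pair. A $\circ$-product of nonincreasing step functions is again a nonincreasing step function. So the hypotheses of Lemma 2.5 on $P$ and $Q$ are instances of (1.8). The same argument applies when $w$ or $w'$ is absent. Induction on the decomposition of $G$ proves (a).

(b) One-variable programs are $(F,1)$-greedy, so by (a) this class has the stated properties.

Let $P$ belong to any class with those properties. Let $x\ne0$ be feasible, and let $w,w'$ be nonincreasing step functions on $[0,|x|)$. Take one one-variable program for each step of $w$, with the value of the step as cost and its length as capacity. Their parallel composition $W$ has $q_W=w$. Construct $W'$ from $w'$ in the same way.

The program $(W\circ P)\circ W'$ belongs to the class, so it is s.c.p.g. The common refinement of the steps of $w,q_x,w'$ defines a feasible solution of volume $|x|$ whose value is the left side of (1.8). Since $P$ is s.c.p.g., $|x|\le V_P$, and by Lemma 2.3 the greedy value at this volume is the right side. This proves (1.8). Leaving out $W$ or $W'$ gives the other cases.

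(c) Under (1.7) the four contexts are convex in $u$, being compositions of nondecreasing convex functions. So Lemma 2.2 applies. Conversely, if every s.c.p.g. program is $(F,1)$-greedy, then (a) gives statement 3 of Theorem 1.1, and (1.7) follows. □

## 3. Proof of the classification

We first decide which generators give admissible operations. We then show that there are no other operations to consider.

**Lemma 3.1.** *For every generator $g$, the operation $F_g$ is continuous, nondecreasing, associative and not nilpotent. It is admissible if and only if (1.10) holds. Statements (a)–(c) of Theorem 1.3 are true.*

**Proof.** The map $f:C\to[-\infty,\infty)$ is continuous and nondecreasing, so the same holds for $F_g$. We have $f(g(s))=\max(s,\sigma)$. This differs from $s$ only if $g$ has a constant initial segment, and then all values of $f$ are nonpositive. In either case both bracketings of a triple product equal $g(f(u)+f(v)+f(w))$. For $s\in J^\circ$ the $n$th power of $g(s)$ is $g(ns)$, which is not constant in $s$. So $F_g$ is not nilpotent.

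We have $F_g(u,v)=F_g(u\vee a,v\vee a)$. By continuity and monotonicity, it therefore suffices to check admissibility on $g(J^\circ)^2$.

The Monge property there says that $g(s+t)$ is Monge on $J^\circ\times J^\circ$. Using the same two points in both variables gives $g(2s)+g(2s')\ge2g(s+s')$, so $g$ is convex on $J^\circ+J^\circ$. The converse implication is immediate. Convexity extends to $J+J$, because $g$ is continuous and nondecreasing, and is constant on the part of $J+J$ to the left of $J^\circ+J^\circ$.

Assume now that $g$ is convex on $J+J$. Property (1.7) says that each function

$$R_t(u)=g(f(u)+t),\qquad t\in J^\circ,$$

is convex on $g(J^\circ)$. If this holds, then $g'$ exists and is finite and positive on $J^\circ$:

- If $\sup J=0$, this follows from the convexity of $g$.
- Otherwise $g$ and $R_t$ are strictly increasing. Then $g(s)=R_t^{-1}(g(s+t))$, and the two convex functions involved have finite positive right derivatives at interior points.

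Whenever $g'$ is finite and positive on $J^\circ$, the right derivative of $R_t$ at $g(s)$ is $g'(s+t)/g'(s)$. A continuous function with a right derivative throughout an open interval is convex exactly when that derivative is nondecreasing. This proves that admissibility is equivalent to (1.10).

Suppose that $0$ is in the closure of $J$. Then convexity on $J+J$ is convexity on $J$, and it makes $\ell=\log g'$ finite and nondecreasing on $J^\circ$. The ratio condition says that $\ell(s+t)-\ell(s)$ is nondecreasing in $s$ wherever $s,s+t\in J^\circ$. The remaining values of $s$ impose no further condition, since $g'$ is right continuous and vanishes to the left of $\sigma$.

For all positive $t$ together, this condition is equivalent to convexity of $\ell$, because a monotone midpoint convex function is convex. For all negative $t$ together, it is equivalent to concavity. This gives (a) and (b).

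If $J=\mathbb R$, then $\ell$ is affine. So $g$ is affine, or $g(s)=a+\beta e^{\alpha s}$ with $\alpha,\beta>0$. Substitution in (1.9) gives (c). □

From now on $F$ is continuous, associative and admissible, and we write $uv$ for $F(u,v)$. We use two classical representation theorems.

*Aczél's theorem* [1, 6]. Let an associative operation on a half-open interval $D$ be continuous and strictly increasing in each variable. Then there is an increasing homeomorphism $f$ of $D$ onto a real interval such that $f(uv)=f(u)+f(v)$.

*Ling's theorem* [12]. Let an associative operation on $[a,M]$ be continuous and nondecreasing, with identity $M$ and with $uu<u$ for $a<u<M$. Then there is a continuous strictly increasing $f:[a,M]\to[-\infty,0]$ with $f(M)=0$ and $uv=f^{-1}(\max\{f(u)+f(v),f(a)\})$. A change of scale allows $a=-\infty$.

**Lemma 3.2.**

(i) *If $u<u'$ and $uw=u'w$, then $F(\cdot,w')$ is constant on $C\cap(-\infty,u']$ for every $w'\le w$. The same holds with the variables exchanged.*

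(ii) *If $zz=z$ and both $F(z,\cdot)$ and $F(\cdot,z)$ are constant, then $uv=z$ whenever $\min(u,v)\le z$.*

(iii) *A continuous nondecreasing convex map $h:C\to C$ with $h(h(u))=h(u)$ is either constant or equal to $u\vee a$, where $a=\inf h<\sup C$.*

**Proof.** (i) A nondecreasing convex function that has equal values at $u$ and $u'$ is constant to the left of $u'$. By (1.6), the increments of $F(\cdot,w')$ are at most those of $F(\cdot,w)$.

(ii) For $u\le z$, (1.5) and (1.6) make $F(u,\cdot)$ constant. So $uv=uz=z$. The case $v\le z$ is symmetric.

(iii) The range of $h$ is an interval on which $h$ is the identity. If this interval has more than one point, convexity gives $h(u)\ge u$ to its right, so no point of $C$ lies to its right. By monotonicity, any point to its left is mapped to its least element. □

**Proof of Theorem 1.3.** The operations $u\vee a$ and $v\vee a$ have the required properties, so sufficiency follows from Lemma 3.1.

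A nondecreasing convex function can be discontinuous only at a right endpoint. A separately continuous monotone function of two variables is continuous. Hence an admissible $F$ is continuous whenever $C$ has no largest element.

If $F$ depends on at most one variable, associativity and Lemma 3.2(iii) show that it is constant, $u\vee a$ or $v\vee a$. Assume that it depends on both. By Lemma 3.1, it remains to show that $F=F_g$ for some generator $g$. By continuity, it is enough to find a generator with

$$F(g(s),g(t))=g(s+t)\quad(s,t\in J^\circ),\qquad uv=(u\vee a)(v\vee a)\quad(u,v\in C). \tag{3.1}$$

**Case 1: $\sup C=\infty$.** In this case we do not assume that $F$ is not nilpotent.

*Step 1: a subsemigroup on which $F$ is strictly increasing.* Let $\alpha,\beta\in(0,\infty]$ be the suprema of the difference quotients of $F$ in the first and second variable. Take $0<\alpha'<\alpha$ and $0<\beta'<\beta$. By (1.6) and (1.7), there is a $T$ such that, on $[T,\infty)^2$, all these quotients exceed $\alpha'$ and $\beta'$ respectively. In particular,

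$$uu\ge TT+(\alpha'+\beta')(u-T)\qquad(u\ge T).$$

Suppose that $uu<u$ for all large $u$. Then $\alpha+\beta\le1$, so $0<\alpha<1$. The difference quotients of $u\mapsto(uv)w$ are at most $\alpha^2$. But $vw$ can be made arbitrarily large, so those of $u\mapsto u(vw)$ come arbitrarily close to $\alpha$. This contradicts associativity.

We may therefore enlarge $T$ so that $TT\ge T$. Then $H=[T,\infty)$ is closed under $F$, and $F$ is strictly increasing in each variable on $H$. In particular $F$ is not nilpotent. Aczél's theorem gives an increasing homeomorphism $f_0$ on $H$ with $f_0(uv)=f_0(u)+f_0(v)$. Thus $F$ is commutative on $H$. The range of $f_0$ has a least element and is closed under addition, so it is unbounded above.

*Step 2: extension of $f_0$.* Let $D$ be the set of $u$ for which $F(u,\cdot)$ is not constant. It contains $H$, is open in $C$, and is closed upwards by (1.6). For $u\in D$, convexity gives $uw\to\infty$ as $w\to\infty$. If $w\in H$ and $uw>T$, then

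$$(wu)w=w(uw)=(uw)w.$$

Since $F(\cdot,w)$ is nondecreasing on $C$ and strictly increasing on $H$, it follows that

$$wu=uw\qquad\text{for $u\in D$ and all large $w$.} \tag{3.2}$$

This and the symmetric argument show that $D$ is also the set of $u$ for which $F(\cdot,u)$ is not constant.

For $u\in D$ define

$$f(u)=f_0(uw)-f_0(w),\qquad\text{where } w\in H\text{ and } uw\in H.$$

The choice of $w$ is immaterial, because $(uw)w'=(uw')w$ for $w,w'\in H$. The function $f$ extends $f_0$ and is continuous and nondecreasing. For $u,v\in D$ we have $(uv)w=u(vw)\to\infty$. Hence $uv\in D$, and for large $w$,

$$f(uv)=\bigl[f_0(u(vw))-f_0(vw)\bigr]+\bigl[f_0(vw)-f_0(w)\bigr]=f(u)+f(v).$$

*Step 3: the generator.* Suppose first that $f$ is injective, and let $g=f^{-1}$. If $D=C$, then (3.1) holds. Otherwise $D=(z,\infty)$ for some $z\in C$, and $F(z,\cdot)$ and $F(\cdot,z)$ are constant. Since $D$ is closed under $F$, continuity gives $zz\ge z$. Since $(zz)w=z(zw)$ does not depend on $w$, we have $zz\notin D$. Thus $zz=z$, and Lemma 3.2(ii) gives (3.1) with $a=z$.

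Suppose instead that $f(u)=f(u')$ for some $u<u'$ in $D$. Then $uw=u'w$ for all large $w$, and also $wu=wu'$ by (3.2). By Lemma 3.2(i), every function $F(\cdot,w)$ and every function $F(w,\cdot)$ is constant on $C\cap(-\infty,u']$. Hence $D=C$, and $f$ is constant on $C\cap(-\infty,u']$.

This applies to every such pair $u,u'$. So there is an $a\in C$ such that $f$ is constant up to $a$ and strictly increasing from $a$ on, and $uv=(u\vee a)(v\vee a)$. From $2f(a)=f(aa)\ge f(a)$ we get $f(a)\ge0$. For $u,v>a$ it follows that $f(uv)>f(a)$, and so $uv>a$. The inverse of the restriction of $f$ to $(a,\infty)$ is a generator satisfying (3.1).

In both situations $J$ is unbounded above.

**Case 2: $M=\sup C<\infty$, and $F$ is not nilpotent.**

We may assume that $M\in C$. If it is not, extend $F$ to $C\cup\{M\}$ by monotone limits. The extension is admissible and separately continuous, hence continuous, and it is associative by density. The generators found below take the value $M$ only at $\max J\le0$. Deleting that point gives a generator for the original $F$.

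*Case 2a: $MM=M$.* The maps $u\mapsto uM$ and $u\mapsto Mu$ are idempotent. By Lemma 3.2(i) neither is constant, since $F$ depends on both variables. Lemma 3.2(iii) gives

$$uM=u\vee a,\qquad Mu=u\vee a',\qquad \inf C\le a,a'<M.$$

Lemma 3.2(i) then gives $uv=(u\vee a)(v\vee a')$.

Suppose that $a<a'$. Then $a'\in C$ and $Ma'=a'M=a'$. Consequently

$$a'\le M(a'a')=a'a'\le a'M=a'.$$

So $a'a'=Ma'$, and Lemma 3.2(i) shows that $ua'=a'$ for every $u$. But $ua'\le uM=u<a'$ when $a<u<a'$, a contradiction. By symmetry, $a=a'$.

On $C\cap[a,M]$ the element $M$ is an identity. For $u,v$ in this interval we have $uv=(uv)M\ge a$, and so $a\le uv\le\min(u,v)$. No $e\in(a,M)$ satisfies $ee=e$. Indeed, $ee=Me$ would give $ue=e$ for all $u$, whereas $ue\le u<e$ for $a<u<e$.

If $a\notin C$, adjoin it as a zero. The bounds on $uv$ show that continuity is preserved. Ling's theorem now supplies $f$, and we put

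$$g(s)=f^{-1}(\max\{s,f(a)\}),\qquad s\in J=(-\infty,0].$$

If $a\notin C$, then no product of elements of $C$ equals $a$, which forces $f(a)=-\infty$. So $g$ always maps into $C$, and it is a generator satisfying (3.1).

*Case 2b: $MM<M$.* The powers $M^n$, taken with respect to $F$, are nonincreasing. Let $z\ge-\infty$ be their limit.

If $z\in C$, continuity gives $zz=zM=Mz=z$. By Lemma 3.2(i), $F(z,\cdot)$ and $F(\cdot,z)$ are constant, so Lemma 3.2(ii) applies. Every product of $n\geq2$ factors then lies in $[z,M^n]$. As $F$ is not nilpotent, $M^n>z$ for all $n$. If $z\notin C$, then $z=\inf C$, and again $M^n>z$.

Every element of $D=(z,M]$ exceeds some power of $M$, so $D$ is closed under $F$. Suppose that $uw=u'w$ with $u,u',w\in D$ and $u<u'$. Lemma 3.2(i) gives $uw=M^nw\le M^{n+1}$ for all large $n$. Then $uw\le z$, which is impossible. The same argument applies to the second variable, so $F$ is strictly increasing in each variable on $D$.

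Aczél's theorem gives $f$ on $D$. Its range has a largest element and is closed under addition, so it lies in $(-\infty,0]$. The generator $g=f^{-1}$ satisfies (3.1) with $a=z$. □

## 4. Earlier results

Theorems 1.1 and 1.2 of [3] are the parallel statement and the implication from 1 to 2 in our Theorem 1.1, for $\rho=1$. Theorem 1.3 of [3] is the case $\rho=1$ of our Theorem 1.2(a) and (c).

With one-variable programs on the edges, Theorem 1.2(a) is a flow theorem of the kind proved in [5, 10]. We claim no novelty for that case. Theorem 1.2 contains both lines of work, and Lemma 4.1 below supplies further programs to which it applies.

Conditions like (1.6) and (1.7) are known to be necessary for the integral inequality of Fan and Lorentz [8]. The converse in Theorem 1.1 needs more than this: the counterexamples must be s.c.p.g. programs, and they must defeat every column order. Our convexity test is modelled on the example in [3, Section 4].

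**Lemma 4.1.** *Suppose that every feasible $x$ of $P$ satisfies*

$$x_1+\dots+x_i\le\rho(\bar x_1+\dots+\bar x_i)\qquad\text{for all }i. \tag{4.1}$$

*Then $P$ is $\rho$-greedy in every context.*

**Proof.** If $\rho x$ is feasible, each partial sum of $x$ is at most the corresponding partial sum of $\bar x$. Hence $|x|\le V_P$ and $q_x\le q_P$ on $[0,|x|)$. □

**Corollary 4.2.** *Let $F:C\times C\to C$ be associative, nondecreasing and Monge, and let $G$ be series parallel.*

(a) *A $G$-composition of linear programs over polymatroids is s.c.p.g.*

(b) *If every edge program has a $0$–$1$ matrix with at most $k$ ones in each column, then the $G$-composition is $k$-greedy. If $C\subset[0,\infty)$, its greedy solution earns at least $1/k$ times the optimum.*

**Proof.** Polymatroids satisfy (4.1) with $\rho=1$, by Edmonds [7]. For (b) we use the usual counting argument for set packing. Let $R$ be the set of rows that are tight after $i$ greedy steps. Each of the first $i$ columns has a one in a row of $R$. So every feasible $x$ satisfies

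$$x_1+\dots+x_i\le\sum_{r\in R}b_r\le k(\bar x_1+\dots+\bar x_i).$$

Now apply Lemma 4.1 and Theorem 1.2(a). □

Part (a) includes the bottleneck operation $F=\min$, which the convexity hypothesis of [3] excludes. In (b), a column of the composition can have $k$ ones for each edge of its path, yet the factor remains $k$.

We turn to the question about associative operations in [3, Section 4]. That section reports unpublished progress by Kahn on operations on $\mathbb R$ with a point $e$ such that $F(e,e)=e$. We have not seen that work, and part (a) below may overlap with it. The same section also asks about operations that vanish on the axes, which arise for a weaker notion of greediness.

**Corollary 4.3.** (a) *The admissible associative operations on $\mathbb R$ with $F(e,e)=e$ for some $e$ are exactly the following:*

- *the constants;*
- *$u\vee a$ and $v\vee a$, with $-\infty\le a<\infty$;*
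- *$u+v+k$;*
- *$a+k(u-a)_+(v-a)_+$, with $k>0$;*
- *$g\bigl(g^{-1}(u\vee a)+g^{-1}(v\vee a)\bigr)$, where $g:[0,\infty)\to[a,\infty)$ is an increasing convex bijection and $\log g'$ is convex on $(0,\infty)$.*

(b) *The admissible associative operations on $[0,\infty)$ with $F(u,0)=F(0,u)=0$ for all $u$ are exactly the ordinary products $F(u,v)=k\,u\,v$ with $k\ge0$.*

**Proof.** By Theorem 1.3, the only generators that need further discussion have $J\subset[0,\infty)$. For these, $F_g(u,u)>u$ whenever $u\ne a$, and $F_g(a,a)=g(2\sigma)$ if $a\in C$. So a fixed point exists exactly when $a\in C$ and $\sigma=0$. Theorem 1.3(a) then gives the last family in (a).

Such generators also satisfy $F_g(u,v)\ge u$, which excludes them from (b). Among the remaining operations, only those stated vanish on the axes. □

If $C=[0,1]$, with $1$ as identity and $0$ as zero, the admissible operations are the ultramodular copulas, studied by Klement, Manzi and Mesiar [11]. For Archimedean copulas with smooth generators, the log-concavity criterion of Theorem 1.3(b) is known; see [2, Section 3.1.1]. That special case is not new. Theorem 1.3 assumes no identity, fixed point, commutativity or smoothness.

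## 5. Remarks

The test programs that force (1.5) and (1.6) in the proof of Theorem 1.1 satisfy (4.1) with $\rho=1$. Thus monotonicity and the Monge property are needed even for programs that are greedy in every context. Convexity is the only one of the three conditions that can be traded for a stronger hypothesis of this kind on the programs.

Theorem 1.3 shows that a continuous admissible associative operation is commutative unless it is nilpotent or depends on only one variable. Each of its families is nonempty. For example, $g(s)=s+e^s$ on $[0,\infty)$ satisfies (a). For $p\ge1$, $g(s)=(1+s)_+^p$ on $(-\infty,0]$ satisfies (b).

When $C$ is bounded above, we have not classified the nilpotent or the discontinuous operations, and both occur.

- Take any admissible function from $[0,1]^2$ to $[0,\tfrac12]$ that vanishes when $\min(u,v)\le\tfrac12$. It is associative, because all triple products are $0$. An example that is not commutative is $(u-\tfrac12)_+(v-\tfrac12)_+^2$. Associativity places no restriction at all on this family. For a nilpotent operation, all sufficiently long paths have the same cost.
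- Discontinuity requires $C$ to have a largest element. An example on $[0,1]$ is the operation that equals $1$ at $(1,1)$ and $0$ elsewhere.

Theorems 1.1 and 1.2 apply to these operations as well.
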